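\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\trel}{t_{\mathrm{rel}}}
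\newcommand{\lray}{\ell_{\mathrm{ray}}}
\newcommand{\larc}{\ell_{\mathrm{arc}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Lévy Langevin Monte Carlo with isotropic power-law jumps:\\ an exact criterion for exponential $L^2$-convergence on $\RR^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the targets on $\RR^d$ for which Lévy Langevin Monte Carlo, in continuous time, converges exponentially fast in $L^2$. The noise is isotropic, has power tails of index $\alpha\in(0,2)$, and satisfies a condition on its small jumps which holds for compound Poisson processes with shifted Pareto jump lengths and for stable processes. The target density is positive and $\cC^2$ with integrable gradient, and is otherwise arbitrary. For $\alpha>1$, convergence is exponential if and only if the Lévy measure dominates the target, up to a constant, on the far ends of all tubes of unit width around rays. For every $\alpha\in(0,2)$, a version of this condition with curved tubes determines the relaxation time (truncated below at one, unless the noise is stable) up to factors depending only on the dimension and the noise. In particular, the tail domination known from dimension one does not suffice in higher dimensions. For a product of Student distributions with $\rho$ degrees of freedom, convergence is exponential exactly when $\rho\geq d-1+\alpha$. Below this threshold we find the exact polynomial rate of variance decay.
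\end{abstract}

\noindent{\em AMS 2020 Subject Classifications:} primary: 60G51, 60H10, 60J25; secondary: 65C05

\noindent{\em Keywords:} Exponential convergence, Fractional Langevin Monte Carlo, Heavy-tailed target distribution, Hypocoercivity, Lévy process, Relaxation time

\section{Introduction}

Markov chain Monte Carlo methods draw from a distribution $\bpi(\dd x)=\pi(x)\dd x$ by running a process that has $\bpi$ as its equilibrium. The standard choice in continuous time, the Langevin diffusion, does not converge exponentially fast for heavy-tailed targets such as the Student distributions, cf. \cite{RT}. \emph{Lévy Langevin Monte Carlo} (LLMC) therefore uses the stochastic differential equation (SDE)
\begin{equation}\label{sde}
\dd X_t=\phi(X_t)\dd t+\dd L_t,\quad t\geq0,
\end{equation}
where $L$ is a Lévy process with Lévy measure $\mu$. The drift $\phi$ is chosen so that it carries back the mass displaced by the jumps.

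On the half-line this method is due to Oechsler \cite{O}. Behme and Lütke Schwienhorst \cite{BL} proved that, with compound Poisson noise, it is exponentially ergodic for heavy-tailed targets whose tail is suitably dominated by the tail of $\mu$. They point out that Markov chain methods are needed above all in multivariate problems, and they leave that case open. This raises the question of what replaces tail domination on $\RR^d$.

We answer it for isotropic noise with power tails of index $\alpha\in(0,2)$ and for positive $\cC^2$ target densities. The precise assumptions are in Section \ref{assumptions}. The obvious candidate, $\bpi(|x|\geq R)\lesssim\mu(|z|\geq R)$, is necessary for exponential convergence in $L^2(\bpi)$, but for $d\geq2$ it is not sufficient. If $\alpha>1$, the necessary and sufficient condition is
\begin{equation}\label{intro}
\bpi(S)\lesssim\mu(S)\quad\text{uniformly over all }S=\{x:\ |x|\geq R,\ \dist(x,\RR_+\theta)\leq1\},\quad |\theta|=1,\ R\geq1.
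\end{equation}
For general $\alpha$ the rays are replaced by the field lines of a smoothed version of $\phi\pi$. In both cases we obtain matching upper and lower bounds on the relaxation time, with constants that do not depend on the target.

The mechanism behind \eqref{intro} is as follows. In equilibrium the process jumps from the centre into $S$ at a rate of order $\mu(S)\asymp R^{-(d-1+\alpha)}$, and the drift returns it along $S$. The tube therefore needs a time of order $\bpi(S)/\mu(S)$ to exchange its mass with the centre. Sideways jumps only help up to the distance that the noise covers in the available time. For targets with independent heavy-tailed coordinates the tail lies close to the axes, and so the required tail index grows linearly with the dimension.

\subsection{Relation to literature}

With stable noise, \eqref{sde} is the fractional Langevin Monte Carlo of Şimşekli \cite{S}. The closest earlier result on $\RR^d$ is that of Huang, Majka and Wang \cite{HMW}. They prove exponential ergodicity in a weighted total variation norm for rotation invariant targets with $\pi(x)=O(|x|^{-d-\alpha})$, under further conditions on the shape of $\pi$, and they suggest that this bound is optimal. Zhang and Zhang \cite{ZZ} avoid the symmetry assumption by passing to a different SDE with multiplicative noise. For more general Lévy noise on $\RR^d$, drifts of the form used below appear in Knopova, Mokanu and Schilling \cite{KMS} and, under the name Lévy score, in \cite{LLHZ}. The latter work obtains convergence without a rate, assuming Harris recurrence. On the half-line, Brešar, Mijatović and Sandrić \cite{BMS} study the stability of the corresponding storage processes. We are not aware of an earlier necessary and sufficient condition, or of a two-sided estimate of the relaxation time, for $d\geq2$.

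The usual route to $L^2$-convergence is a nonlocal Poincaré inequality, see \cite{GI,WW}. Such an inequality sees only the symmetric part of the generator, and Example \ref{modes} shows that it can fail while LLMC converges exponentially. We change to an equivalent norm instead, which is the basic idea of hypocoercivity \cite{V}. Weighted $L^2$-norms built from Lyapunov functions go back to Bakry, Cattiaux and Guillin \cite{BCG}, and Lafleche \cite{La} adapted them to fractional Fokker--Planck equations with a confining force. Our weight is a bounded travel time along field lines, and no pointwise confinement of the drift is needed. Our lower bounds come from test functions, in the tradition of the conductance bounds of Lawler and Sokal \cite{LS}. See Eberle and Lörler \cite{EL} for a recent general treatment of non-reversible relaxation times.

\subsection{Outline of this paper}

Section \ref{main} defines the process and presents the assumptions, the main theorems and examples. Section \ref{proofs} contains the proofs. There we first establish invariance and the energy estimates, then describe the field lines, and then prove sufficiency and necessity of the tube condition. Section \ref{outlook} discusses what remains open.

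\section{Main results}\label{main}

Let $d\geq1$, and let $L$ be a Lévy process on $\RR^d$ without Gaussian part whose law is invariant under orthogonal maps. Denote its Lévy measure by $\mu(\dd z)=m(z)\dd z$. With $\overline F_\mu(r):=\mu(|z|>r)$ and $\omega_d$ the surface measure of the unit sphere, put
\begin{equation}\label{drift}
K(z):=\frac{\overline F_\mu(|z|)}{\omega_d}\,\frac{z}{|z|^d},\qquad \phi(x):=-\frac{K*\pi(x)}{\pi(x)},
\end{equation}
where the convolution is a principal value at $z=0$. This is the isotropic counterpart of the drift $-\overline F_\mu*\pi/\pi$ of \cite{O,BL}. For stable noise it is the drift of \cite{HMW}.

Under the assumptions below $\phi$ is $\cC^1$, so \eqref{sde} has a unique strong solution up to its explosion time, and this solution is strong Markov. By Lemma \ref{energy} it does not explode for almost every starting point, and $\bpi$ is invariant for $P_tf(x):=\EE^xf(X_t)$. We write $\|\cdot\|$, $\Var$ and $\Cov$ for the norm, variance and covariance in $L^2(\bpi)$. The \emph{relaxation time} is
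\[
\trel:=\inf\big\{t\geq0:\ \Var(P_tf)\leq\tfrac14\Var(f)\text{ for all }f\in L^2(\bpi)\big\},\qquad\inf\emptyset:=\infty.
\]
By the semigroup property, $\trel<\infty$ if and only if $\Var(P_tf)\leq Me^{-\lambda t}\Var(f)$ for some $M,\lambda>0$ and all $f$ and $t$. Slower convergence will be measured by
\[
V(t):=\sup_{\|f\|_\infty\leq1}\Var(P_tf),\qquad \beta(t):=\int\|\PP^x(X_t\in\cdot)-\bpi\|_{\mathrm{TV}}\,\bpi(\dd x),
\]
where $\|\nu\|_{\mathrm{TV}}:=\sup_{|f|\leq1}|\nu(f)|$. Note that $V\leq2\beta$.

\subsection{Assumptions}\label{assumptions}

The following assumptions are in force throughout.

The target density $\pi$ is positive, belongs to $\cC^2(\RR^d)$, and satisfies $\int|\nabla\pi|\dd x<\infty$. This regularity is used only qualitatively. No bound on $\pi$, $1/\pi$ or the derivatives of $\pi$ enters the estimates of the relaxation time.

The Lévy density $m$ is continuous on $\RR^d\setminus\{0\}$, and there are $\alpha\in(0,2)$ and $\Lambda\geq1$ with
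\begin{gather}
\Lambda^{-1}|z|^{-d-\alpha}\leq m(z)\leq\Lambda|z|^{-d-\alpha}\quad\text{for }|z|\geq1,\label{large}\\
|K(z)|\leq\Lambda m(z)\quad\text{for }0<|z|\leq1,\qquad\int_{|z|\leq1}\Big(\frac{|K(z)|^2}{m(z)}+|z|^2m(z)\Big)\dd z\leq\Lambda.\label{small}
\end{gather}
One example is the compound Poisson process whose jumps have a uniform direction and a shifted Pareto length, $\overline F_\mu(r)=(1+r)^{-\alpha}$. Here $|K(z)|=(1+|z|)m(z)/\alpha$. Another is the isotropic $\alpha$-stable process, for which $|K(z)|=|z|m(z)/\alpha$.

We abbreviate
\[
n:=d-1+\alpha.
\]
Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d$, $\alpha$ and $\Lambda$.

\subsection{Characterisation of exponential convergence}

For a unit vector $\theta$ and $R,s>0$ define the tube
\[
S(\theta,R,s):=\{x\in\RR^d:\ |x|\geq R,\ \dist(x,\RR_+\theta)\leq s\}.
\]
Let $\lray(\bpi)$ be the infimum of all $\ell\geq1$ for which there is a centre $a\in\RR^d$ with
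\begin{equation}\label{ray}
\bpi\big(a+S(\theta,R,\ell)\big)\leq(\ell/R)^n\quad\text{for all $\theta$ and all }R>0.
\end{equation}

\begin{theorem}[Straight tubes]\label{thm-ray}
Let the assumptions of Section \ref{assumptions} hold with $\alpha\in(1,2)$. Then
\[
1\vee\trel\asymp\lray(\bpi)^\alpha,
\]
where either side is infinite if the other is. In particular, $\trel<\infty$ if and only if
\begin{equation}\label{qual}
\sup_{|\theta|=1}\bpi(S(\theta,R,1))=O(R^{-n}),\quad R\to\infty.
\end{equation}
\end{theorem}

Since $\mu(S(\theta,R,1))\asymp R^{-n}$ for $R\geq1$, condition \eqref{qual} is the same as \eqref{intro}.

To cover all $\alpha$, we take into account that the tail of the target bends the flow. Write $B(x,r)$ for closed balls, and fix a smooth radial function $\chi$ with $\one_{B(0,1)}\leq\chi\leq\one_{B(0,2)}$. For $\ell>0$ set
\[
K_\ell(z):=(1-\chi(z/\ell))K(z),\qquad J_\ell:=K_\ell*\pi.
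\]
An \emph{$\ell$-arc} is the image $\Gamma$ of a compact interval under a solution of $\dot\gamma=J_\ell(\gamma)$. Single points count as arcs. We put $\Gamma^s:=\{x:\dist(x,\Gamma)\leq s\}$ and $A_R:=\{R\leq|x|\leq2R\}$.

\begin{condition}[Tube condition]
For $\ell,\eps>0$ and $R_*\in[16\ell,\infty]$, the target satisfies $\T(\ell,\eps,R_*)$ if
\begin{enumerate}
\item[(a)] $\bpi(|x|\geq2\ell)\leq\eps$, and
\item[(b)] $\bpi(\Gamma^s)\leq\eps\,\ell^\alpha s^{d-1}R^{-n}$ for all finite $s,R$ with $16\ell\leq16s\leq R\leq R_*$ and all $\ell$-arcs $\Gamma\subset A_R$.
\end{enumerate}
\end{condition}

\begin{theorem}[Curved tubes]\label{thm-arc}
Let the assumptions of Section \ref{assumptions} hold. There is $\eps_0>0$, depending only on $d,\alpha,\Lambda$, such that
\[
1\vee\trel\asymp\larc(\bpi)^\alpha,\qquad\larc(\bpi):=\inf\{\ell\geq1:\ \text{a translate of $\bpi$ satisfies }\T(\ell,\eps_0,\infty)\}.
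\]
In particular, $\trel<\infty$ if and only if $\larc(\bpi)<\infty$.
\end{theorem}

\begin{remark}\label{stable}
For $\alpha$-stable noise both theorems also hold with $\trel$ in place of $1\vee\trel$, if the infima are taken over all $\ell>0$.
\end{remark}

The same condition governs exponential ergodicity in total variation, up to a logarithm.

\begin{theorem}[Total variation]\label{thm-tv}
Let the assumptions of Section \ref{assumptions} hold. If $\larc(\bpi)<\infty$, then there are $\lambda>0$ and $W\in L^1(\bpi)$ such that
\begin{equation}\label{tv}
\|\PP^x(X_t\in\cdot)-\bpi\|_{\mathrm{TV}}\leq W(x)e^{-\lambda t}\quad\text{for all $t\geq0$ and almost all }x.
\end{equation}
Conversely, if \eqref{tv} holds, then there is $N>0$ such that $\T(N(\log R)^{1/\alpha},\eps_0,R)$ holds for all large $R$.
\end{theorem}

Our last theorem gives the best rate that a bound on the radial tail can guarantee. Its constants may depend on the target.

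\begin{theorem}[Polynomial tails]\label{thm-poly}
Let the assumptions of Section \ref{assumptions} hold, and let $\bpi(|x|\geq R)=O(R^{-\rho})$ for some $\rho>0$.
\begin{enumerate}
\item If $\rho\geq n$, then $\trel<\infty$. If $\rho<n$, then
\[
V(t)=O(t^{-\kappa}),\qquad\kappa:=\frac{\rho}{\alpha}\cdot\frac{d-1+\alpha}{d-1+\alpha-\rho}.
\]
\item Let $\pi(x)\propto\prod_{i=1}^d(1+x_i^2)^{-(1+\rho)/2}$ with $\rho<n$. Then $V(t)\asymp t^{-\kappa}$ and $\beta(t)\geq ct^{-\kappa}$ for large $t$.
\end{enumerate}
\end{theorem}

\subsection{Examples}

\begin{example}[Rotation invariant targets]\label{radial}
The annulus $A_R$ is covered by $C$ balls of radius $R/16$ with centres in $A_R$. By Theorem \ref{thm-arc}, $\trel<\infty$ therefore always implies
\begin{equation}\label{tail}
\bpi(|x|\geq R)=O(R^{-\alpha}).
\end{equation}
If $\pi$ is rotation invariant, or if $d=1$, then \eqref{tail} is also sufficient. Indeed, the arcs in $A_R$ then lie on rays, so $\Gamma^s$ lies in a cone of opening $Cs/R$. Hence $\bpi(\Gamma^s)\leq C(s/R)^{d-1}\bpi(|x|\geq R/2)$, which gives $\T(\ell,\eps_0,\infty)$ for large $\ell$. For $L^2$-convergence, the exponent in the condition of \cite{HMW} is thus optimal, but only the integrated form of that condition is needed.
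\end{example}

\begin{example}[Independent coordinates]
For a product of $d\geq2$ Cauchy distributions we have $\rho=1<n$. By Theorem \ref{thm-poly}, no noise satisfying our assumptions gives exponential convergence, however small $\alpha$ is. The obstruction comes from the isotropy of the noise. If each coordinate of a Student product is driven by an independent one-dimensional LLMC process, the semigroup is a tensor power and has the relaxation time of a single coordinate. By Example \ref{radial} this is finite as soon as $\alpha\leq\rho$.
\end{example}

\begin{example}[Separated modes]\label{modes}
First let $\alpha>1$, $0<p\leq\frac12$, $D\geq4$ and $\bpi=(1-p)\mathcal N(0,I)+p\,\mathcal N(De_1,I)$. Then
\[
1\vee\trel\asymp1\vee D^\alpha p^{\alpha/n}.
\]
Indeed, Markov's inequality for $|x|^n$ gives $\lray^n\leq C(1+pD^n)$. Conversely, for any centre $a$, the unit ball around one of the modes lies in a tube $a+S(\theta,D/4,1)$, so that $\lray^n\geq cpD^n$.

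Now let $\alpha\in(0,2)$ and $\pi(x)\propto\sum_{k\geq0}2^{-k\rho}\exp(-|x-2^ke_1|^2)$. Theorem \ref{thm-poly} and condition (b) for the points $2^ke_1$ show that $\trel<\infty$ if and only if $\rho\geq n$. The Poincaré inequality of the process reads $\Var(f)\leq MQ(f)$, where
\begin{equation}\label{Q}
Q(f):=\iint(\Delta_zf(x))^2\,\mu(\dd z)\,\bpi(\dd x),\qquad\Delta_zf(x):=f(x+z)-f(x).
\end{equation}
For $f=\chi((\cdot-2^ke_1)/s)$ with $1\leq s\leq2^{k-3}$, the variance is at least of order $2^{-k\rho}$, while $Q(f)$ is at most of order $s^{-\alpha}2^{-k\rho}+s^d2^{-k(n+1)}$. Letting $k\to\infty$ and then $s\to\infty$ shows that the inequality fails for $\rho<n+1$. So for $n\leq\rho<n+1$ the process converges exponentially without a Poincaré inequality.
\end{example}

\section{Auxiliary results and proofs}\label{proofs}

Both halves of Theorem \ref{thm-arc} rest on one formula for the evolution of $\int w\,P_tf\dd\bpi$. For sufficiency, $w$ is a travel time along field lines. For necessity, $w$ is a smoothed indicator of a tube.

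We record some consequences of \eqref{large} and \eqref{small}. For $s\geq1$ and $z\neq0$,
\begin{gather}
|K_s(z)|\leq C(s+|z|)^{-n},\qquad|\nabla K_s(z)|\leq C(s+|z|)^{-n-1},\label{K1}\\
m(z)\geq c(1+|z|)^{-n-1},\qquad|K(z)|\leq C(1+|z|)m(z),\label{K2}\\
\int_{|z|\leq2s}\Big(\frac{|K(z)|^2}{m(z)}+|z|^2m(z)\Big)\dd z\leq Cs^{2-\alpha}.\label{K3}
\end{gather}
The lower bound on $m$ uses that $|K|\geq c$ on the unit ball. By \eqref{K3} we have $\int_{|z|\leq2}|z||K(z)|\dd z\leq C$. Therefore
\begin{equation}\label{nearfar}
K*\pi(x)=J_1(x)+\int\chi(z)K(z)(\pi(x-z)-\pi(x))\dd z
\end{equation}
is a $\cC^1$ function, and so is $\phi$.

We will often \emph{rescale by} a number $\ell\geq1$, that is, pass to the process $(X_{\ell^\alpha t}/\ell)_{t\geq0}$. It solves \eqref{sde}, \eqref{drift} with target density $\ell^d\pi(\ell\,\cdot)$, Lévy density $\ell^{n+1}m(\ell\,\cdot)$ and kernel $\ell^nK(\ell\,\cdot)$. By \eqref{K2} and \eqref{K3}, the new noise satisfies \eqref{large} and \eqref{small} with a constant that does not depend on $\ell$. All constants below are chosen to be valid for this whole family of noises. Under rescaling, $\T(\ell,\eps,R_*)$ becomes $\T(1,\eps,R_*/\ell)$. Stable noise is left unchanged, so in that case every $\ell>0$ is allowed, and the same proofs give Remark \ref{stable}.

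\subsection{Invariance and energy estimates}

The generator is $\cA=\phi\cdot\nabla+\cL$, where, for $w\in\cC_c^2(\RR^d)$,
\begin{equation}\label{generator}
\cL w(x):=\lim_{\delta\downarrow0}\int_{|z|>\delta}\Delta_zw(x)\,m(z)\dd z=\lim_{\delta\downarrow0}\int_{|z|>\delta}K(z)\cdot\nabla w(x+z)\dd z.
\end{equation}
Both limits are uniform in $x$. The second equality follows from integration by parts in the radial variable, since the spherical mean of $\Delta_zw(x)$ over $|z|=\delta$ is $O(\delta^2)$ and $\delta^2\overline F_\mu(\delta)\to0$. Integrating \eqref{generator} against $\bpi$ gives $\int\cA w\dd\bpi=0$, that is, $\dv(\phi\pi)=\cL\pi$.

To pass from this infinitesimal statement to the process, let $\zeta_k:=\inf\{t:|X_t|\geq k\}$ and $\zeta_\infty:=\lim_k\zeta_k$. For $\lambda>0$, $k\leq\infty$ and $\eta\in L^1(\dd x)$ define the signed measure
\[
\eta G^k_\lambda(F):=\int\eta(x)\,\EE^x\int_0^{\zeta_k}e^{-\lambda t}\one_F(X_t)\dd t\dd x,\qquad G_\lambda:=G_\lambda^\infty.
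\]
For a fixed path of $L$, the map $x\mapsto X_t$ is a diffeomorphism from the open set $\{x:\zeta_\infty>t\}$ onto its image. Hence $\eta G_\lambda^k$ is absolutely continuous, and we identify it with its density. For $\eta\geq0$ and $0\leq\varphi\in\cC_c^\infty$, Itô's formula gives
\begin{equation}\label{ito}
\int(\eta G_\lambda^k)\,(\lambda-\cA)\varphi\dd x\leq\int\eta\varphi\dd x,\quad\text{with equality for }k=\infty.
\end{equation}

\begin{lemma}[Comparison]\label{comparison}
Let $u,\eta\in L^1(\dd x)$ satisfy $\int u\,(\lambda-\cA)\varphi\dd x=\int\eta\varphi\dd x$ for all $\varphi\in\cC_c^\infty$. If $u^-$ has compact support, then $\eta G_\lambda\leq u$.
\end{lemma}
\begin{proof}
Fix $k<\infty$ and put $v:=\eta^+G_\lambda^k-\eta^-G_\lambda-u$. Then $v^+$ has compact support, and by \eqref{ito} we have $\lambda v+\dv(\phi v)-\cL v\leq0$ in the sense of distributions. The mollifications $v_\delta$ of $v$ therefore satisfy
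\[
\lambda v_\delta+\dv(\phi v_\delta)-\cL v_\delta\leq r_\delta:=\dv(\phi v_\delta)-\dv\big((\phi v)_\delta\big).
\]
The commutator lemma \cite[Lemma II.1]{DL} states that $r_\delta\to0$ in $L^1_{\mathrm{loc}}$ whenever $\phi$ is locally Lipschitz and $v\in L^1_{\mathrm{loc}}$. Let $\Psi$ be smooth and convex, with $\Psi=0$ on $(-\infty,0]$ and $\Psi'\leq1$. Multiplying by $\Psi'(v_\delta)$ and using $\Psi'(v_\delta)\cL v_\delta\leq\cL\Psi(v_\delta)$, we obtain
\[
\lambda v_\delta\Psi'(v_\delta)+\dv(\phi\Psi(v_\delta))+\big(v_\delta\Psi'(v_\delta)-\Psi(v_\delta)\big)\dv\phi-\cL\Psi(v_\delta)\leq|r_\delta|.
\]
Let first $\Psi'\uparrow\one_{(0,\infty)}$ and then $\delta\downarrow0$. This gives $\int v^+(\lambda-\cA)\varphi\dd x\leq0$ for $0\leq\varphi\in\cC_c^\infty$. Choose $\varphi\leq1$ equal to $1$ near the support of $v^+$. Then $\cA\varphi\leq0$ on that support, so $v^+=0$. Finally let $k\to\infty$.
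\end{proof}

For $w\in\cC_c^1(\RR^d)$ and bounded measurable $g$ with $Q(g)<\infty$, where $Q$ is as in \eqref{Q}, define
\[
D_w(x,z):=K(z)\cdot\nabla w(x+z)-m(z)\Delta_zw(x),\qquad\cB(w,g):=\iint\Delta_zg(x)\,D_w(x,z)\dd z\,\bpi(\dd x).
\]
Using the Cauchy--Schwarz inequality and \eqref{small} on $\{|z|\leq1\}$, we see that the integral converges absolutely and that
\begin{equation}\label{Bbound}
|\cB(w,g)|\leq C\big(\|w\|_{\cC^1}+\|\nabla w\|_{L^1(\dd x)}\big)\big(\|g\|_\infty+Q(g)^{1/2}\big).
\end{equation}
Splitting $K=K_s+\chi(\cdot/s)K$ and integrating by parts once, we obtain for every $s\geq1$
\begin{equation}\label{split}
\cB(w,g)=\int g\,J_s\cdot\nabla w\dd x+\int g\,\big((\dv K_s)*w\big)\dd\bpi+\iint\Delta_zg(x)\,D^s_w(x,z)\dd z\,\bpi(\dd x),
\end{equation}
where $D_w^s(x,z):=\chi(z/s)K(z)\cdot\nabla w(x+z)-m(z)\Delta_zw(x)$.

\begin{lemma}[Invariance and energy estimates]\label{energy}
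The solution of \eqref{sde} does not explode for almost every starting point, and $\bpi$ is invariant. For bounded measurable $f$, $f_t:=P_tf$ and $w\in\cC^1_c(\RR^d)$,
\begin{align}
\int_0^tQ(f_r)\dd r&\leq\|f\|^2-\|f_t\|^2,\label{E1}\\
\int w\,(f_t-f)\dd\bpi&=\int_0^t\cB(w,f_r)\dd r,\label{E2}\\
\int w\,(f_t^2-f^2)\dd\bpi&\leq\int_0^t\cB(w,f_r^2)\dd r\quad\text{if }w\geq0.\label{E3}
\end{align}
\end{lemma}
\begin{proof}
\emph{Invariance.} Lemma \ref{comparison} with $u=\pi$ gives $\lambda\pi G_\lambda\leq\pi$. For $\chi_R:=\chi(\cdot/R)$, equations \eqref{nearfar} and \eqref{K1} yield
\[
\int|\cA\chi_R|\dd\bpi\leq CR^{-\alpha}+\frac CR\Big(\int|\nabla\pi|\dd x+\int_{B(0,2R)}(1+|x|)^{-n}\dd x\Big)\to0,\quad R\to\infty.
\]
Taking $\varphi=\chi_R$ in \eqref{ito} thus shows that $\lambda\pi G_\lambda$ has mass one. So $\lambda\pi G_\lambda=\pi$ for all $\lambda$. Uniqueness of Laplace transforms and right-continuity of the paths give non-explosion and invariance. In particular $(P_t)$ is strongly continuous on $L^2(\bpi)$.

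\emph{Proof of \eqref{E1}.} Let $X_0\sim\bpi$, and let $Y$ be a càdlàg version of the martingale $\EE[f(X_t)\mid\mathcal F_r]$, $r\leq t$. By the strong Markov property, $Y_r=f_{t-r}(X_r)$ at all jump times $r\leq t$ of $L$, almost surely. We bound the quadratic variation of $Y$ from below by its squared jumps at these times. The compensation formula gives
\[
\|f\|^2-\|f_t\|^2=\EE[Y_t^2-Y_0^2]\geq\EE\int_0^t\!\int\big(f_{t-r}(X_{r-}+z)-Y_{r-}\big)^2\mu(\dd z)\dd r.
\]
For almost every $r$ we have $X_{r-}=X_r$ and $Y_{r-}=f_{t-r}(X_r)$ almost surely. This proves \eqref{E1}.

\emph{Proof of \eqref{E2}.} By \eqref{Bbound}, \eqref{E1} and $Q(g^2)\leq4\|g\|_\infty^2Q(g)$, it suffices to prove \eqref{E2} and \eqref{E3} for $w\in\cC_c^\infty$. Put $\xi:=\cL(w\pi)-\dv(\phi w\pi)\in L^1(\dd x)$. Lemma \ref{comparison} with $u=\pm w\pi$ gives $w\pi=(\lambda w\pi-\xi)G_\lambda$. Inverting the Laplace transform, we get
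\begin{equation}\label{forward}
\int w\,(f_t-f)\dd\bpi=\int_0^t\!\int\xi f_r\dd x\dd r,
\end{equation}
first for continuous and then for measurable bounded $f$. Since $\dv(\phi\pi)=\cL\pi$,
\[
\xi(y)=\big(\cL(w\pi)-w\cL\pi+(K*\pi)\cdot\nabla w\big)(y)=\lim_{\delta\downarrow0}\int_{|z|>\delta}D_w(y-z,z)\,\pi(y-z)\dd z.
\]
The limit holds in $L^1(\dd y)$, because the contribution of $\delta<|z|\leq1$ converges uniformly and vanishes outside a fixed compact set. Moreover, $\int_{|z|>\delta}D_w(x,z)\dd z\to0$ uniformly in $x$ by \eqref{generator}. Hence $\int\xi g\dd x=\cB(w,g)$ for all bounded $g$ with $Q(g)<\infty$, and \eqref{E2} follows.

\emph{Proof of \eqref{E3}.} Let $\delta=t/N$ with $N$ an integer. By Jensen's inequality $f_{(k+1)\delta}^2\leq P_\delta(f_{k\delta}^2)$, so \eqref{forward} gives
\[
\int w\,(f_t^2-f^2)\dd\bpi\leq\sum_{k=0}^{N-1}\int_{k\delta}^{(k+1)\delta}\!\int\xi\,P_{r-k\delta}(f_{k\delta}^2)\dd x\dd r.
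\]
For fixed $r$ and $k=\lfloor r/\delta\rfloor$, the functions $P_{r-k\delta}(f_{k\delta}^2)$ are uniformly bounded and tend to $f_r^2$ in $L^2(\bpi)$ as $N\to\infty$. The measure $|\xi|\dd x$ is finite and absolutely continuous with respect to $\bpi$. Therefore the right-hand side tends to $\int_0^t\cB(w,f_r^2)\dd r$.
\end{proof}

\subsection{Geometry of the field lines}

In this subsection $\ell=1$. We write $J:=J_1$ and call $1$-arcs simply arcs. For an arc $\Gamma$, $s\geq1$ and $R\geq16$ put
\[
U_s(\Gamma):=\int\frac{\bpi(\dd y)}{(s+\dist(y,\Gamma))^n},\qquad M_R(\Gamma):=R^n\sup_{1\leq s\leq R/16}\frac{\bpi(\Gamma^s)}{s^{d-1}}<\infty.
\]
Condition (b) says that $M_R(\Gamma)\leq\eps$ for all arcs $\Gamma\subset A_R$. A dyadic decomposition according to $\dist(y,\Gamma)$ gives, for $p>d-1$,
\begin{equation}\label{dyadic}
\int_{\Gamma^{R/16}}\frac{\bpi(\dd y)}{(1+\dist(y,\Gamma))^p}\leq C_p\,M_R(\Gamma)R^{-n},\qquad\text{hence}\quad U_1(\Gamma)\leq C(1+M_R(\Gamma))R^{-n}.
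\end{equation}

\begin{lemma}[Field lines point outwards]\label{outward}
There is $\eps_1\in(0,\frac12]$ with the following property. Suppose that part \textup{(a)} of $\T(1,\eps_1,R_*)$ holds, and that part \textup{(b)} holds for single points. Then
\begin{equation}\label{field}
|J(x)|\leq C|x|^{-n},\qquad J(x)\cdot\frac x{|x|}\geq c|x|^{-n},\qquad16\leq|x|\leq2R_*.
\end{equation}
Let $16\leq R\leq R_*$, and parametrise an arc $\Gamma\subset A_R$ by $\dot\gamma=R^nJ(\gamma)$ on $[0,T]$. Then $|\dot\gamma|\leq C$, $\frac{\dd}{\dd\sigma}|\gamma(\sigma)|\geq c$ and $T\leq CR$. The curve spends time at most $Cr$ in any ball of radius $r$, and
\begin{equation}\label{line}
\int_0^T\frac{\dd\sigma}{(1+|\gamma(\sigma)-y|)^p}\leq C_p\,(1+\dist(y,\Gamma))^{1-p},\qquad p>1,\ y\in\RR^d.
\end{equation}
\end{lemma}
\begin{proof}
Given $x$, let $R=16\vee(|x|/2)$, so that $x\in A_R$. We split $J(x)=\int K_1(x-y)\bpi(\dd y)$ into three parts. The set $\{|y|<2\}$ has mass at least $\frac12$, so by \eqref{large} its contribution satisfies both bounds in \eqref{field}. The ball $B(x,R/16)$ contributes at most $C\eps_1R^{-n}$ by \eqref{dyadic}. The remaining set contributes at most $C\eps_1R^{-n}$ by (a). This proves \eqref{field} for small $\eps_1$. The bounds on the speed and on the time spent in balls follow. Summing the latter over dyadic balls around $y$ gives \eqref{line}.
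\end{proof}

\begin{lemma}[Bounded bending]\label{bending}
Let $\alpha>1$, and let the hypothesis of Lemma \ref{outward} hold with $R_*=\infty$. Then $\bpi(|x|\geq r)\leq Cr^{-\alpha}$ for all $r>0$. Moreover, there is a constant $C_0$ such that every arc $\Gamma=\gamma([0,T])\subset A_R$ with $R\geq16$ satisfies
\[
\big|\gamma(\sigma)-|\gamma(\sigma)|\,\theta\big|\leq C_0(1+M_R(\Gamma)),\qquad\sigma\in[0,T],\quad\theta:=\gamma(0)/|\gamma(0)|.
\]
\end{lemma}
\begin{proof}
For $r\geq16$, the tail bound follows by covering each annulus $A_{2^jr}$ with $C$ balls of radius $2^jr/16$. For $r<16$ it is trivial. Since $\alpha>1$, we get $\int|y|\dd\bpi\leq C$.

Let $J^\perp(x)$ be the component of $J(x)$ orthogonal to $x$. The vector $K_1(x-y)$ is parallel to $x-y$, so its orthogonal component has length at most $|K_1(x-y)|\,|y|/|x-y|$. Using this for $|x-y|>R/16$, we obtain for $x\in A_R$
\[
|J^\perp(x)|\leq CR^{-n-1}+C\int_{B(x,R/16)}(1+|x-y|)^{-n}\,\bpi(\dd y).
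\]
The direction $\gamma/|\gamma|$ moves with speed at most $R^{n-1}|J^\perp(\gamma)|$. By \eqref{line} with $p=n$, the quantity to be estimated is therefore at most
\[
2R^n\int_0^T|J^\perp(\gamma(\sigma))|\dd\sigma\leq C+CR^n\int_{\Gamma^{R/16}}(1+\dist(y,\Gamma))^{1-n}\,\bpi(\dd y).
\]
As $n-1>d-1$, we conclude by \eqref{dyadic}.
\end{proof}

\subsection{The tube condition implies convergence}

\begin{proposition}[Sufficiency]\label{suff}
There is $\eps_0\in(0,\eps_1]$ such that, if $\ell\geq1$ and $\T(\ell,\eps_0,R_*)$ holds, then for all bounded $f$ and all $t\geq0$
\[
\Var(P_tf)\leq2e^{-ct/\ell^\alpha}\Var(f)+32\,\|f\|_\infty^2\,\bpi(|x|\geq R_*/2).
\]
\end{proposition}
\begin{proof}
We rescale to $\ell=1$ and assume $\T(1,\eps,R_*)$ with $\eps\leq\eps_1$. The constants $C$ will not depend on $\eps$. It suffices to treat $R_*<\infty$. Let $\bar R$ be the largest power of two not exceeding $R_*$, and fix a smooth probability density $\vartheta$ supported in $B(0,1)$.

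\emph{Step 1: The weight.} For a power of two $R$ with $64\leq R\leq\bar R/2$ put $q_R:=\vartheta*(\pi\one_{A_R})$. For $R/4<|x|<4R$, let $\gamma_x$ solve $\dot\gamma_x=R^nJ(\gamma_x)$, $\gamma_x(0)=x$, up to the time $T(x)$ at which $|\gamma_x|=4R$. By Lemma \ref{outward} this time is finite. Moreover, the trajectory $\Gamma_x$ consists of at most four arcs, lying in $A_{R/4}$, $A_{R/2}$, $A_R$ and $A_{2R}$, and (b) applies to each of them. Define
\[
\psi_R(x):=R^n\int_0^{T(x)}q_R(\gamma_x(\sigma))\dd\sigma.
\]
Since $q_R$ vanishes for $|x|\geq2R+1$, the function $\psi_R$ is $\cC^1$ and vanishes there too. By construction $J\cdot\nabla\psi_R=-q_R$.

We have $q_R+|\nabla q_R|\leq C\bpi(B(\cdot,1))$, and $\gamma_x$ spends bounded time in each unit ball. Hence
\[
R^n\int_0^{T(x)}(q_R+|\nabla q_R|)(\gamma_x(\sigma))\dd\sigma\leq CR^n\bpi(\Gamma_x^1)\leq C\eps.
\]
By \eqref{K1}, \eqref{line} and \eqref{dyadic}, applied to each of the arcs, $R^n\int_0^{T(x)}|\nabla J(\gamma_x(\sigma))|\dd\sigma\leq C$. Gronwall's lemma thus bounds the derivative of $x\mapsto\gamma_x(\sigma)$ by $C$. Together these estimates give $\psi_R+|\nabla\psi_R|\leq C\eps$.

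Put $w_R:=(1-\chi(4\,\cdot/R))\psi_R$, extended by zero to $\RR^d$. By \eqref{field},
\[
J\cdot\nabla w_R\leq-q_R+CR^{-n-1}\one_{A_{R/4}}.
\]
Let $w$ be the sum of the $w_R$, which is zero if there is no admissible $R$, and let $q:=\vartheta*(\pi\one_{B(0,\bar R)})$. The supports of the $w_R$ have bounded overlap, and $\vartheta*(\pi\one_{B(0,64)})\leq C(1+|x|)^{-n-1}$. Therefore $0\leq w\in\cC_c^1$ and
\begin{equation}\label{weight}
w+|\nabla w|\leq C\eps,\qquad J\cdot\nabla w\leq-q+C(1+|x|)^{-n-1}.
\end{equation}

\emph{Step 2: Coercivity.} Let $g$ be bounded with $\int g\dd\bpi=0$ and $Q(g)<\infty$. Let $\bar g$ be the $\bpi$-average of $g$ over $B(0,2)$. By (a) and the Cauchy--Schwarz inequality on the complement of this ball, $\bar g^2\leq4\eps\|g\|^2$. For $|y|\leq2$ we have $m(x-y)\geq c(1+|x|)^{-n-1}$ by \eqref{K2}. Jensen's inequality then gives $\int(g-\bar g)^2(1+|x|)^{-n-1}\dd x\leq CQ(g)$, and hence
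\begin{equation}\label{hardy}
\int g^2(1+|x|)^{-n-1}\dd x\leq CQ(g)+C\eps\|g\|^2.
\end{equation}
Next, integrate $g(x)^2\leq2g(x+z)^2+2(\Delta_zg(x))^2$ against $\vartheta(z)\dd z\,\bpi(\dd x)$ over $|x|\leq\bar R$. As $\vartheta\leq Cm$, we get
\begin{equation}\label{smooth}
\|g\|^2\leq2\int g^2q\dd x+CQ(g)+\|g\|_\infty^2\,\bpi(|x|\geq\bar R).
\end{equation}

We now apply \eqref{split} with $s=1$ to $\cB(w,g^2)$. The first term is controlled by \eqref{weight}, \eqref{hardy} and \eqref{smooth}. The second is at most $C\eps\|g\|^2$ by \eqref{K1}. For the third, note that
\[
|D_w^1(x,z)|\leq C\eps k(z),\qquad k(z):=|K(z)|\one_{\{|z|\leq2\}}+(1\wedge|z|)m(z),
\]
where $k\leq Cm$ and $\int k^2/m\dd z\leq C$. Since $|\Delta_z(g^2)|\leq2|g||\Delta_zg|+(\Delta_zg)^2$, the third term is at most $C\eps(\|g\|^2+Q(g))$. Altogether,
\[
\cB(w,g^2)\leq-\big(\tfrac12-C\eps\big)\|g\|^2+C_1Q(g)+\|g\|^2_\infty\,\bpi(|x|\geq\bar R)
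\]
with a constant $C_1\geq1$. Fix $\eps=\eps_0$ so small that $\frac12-C\eps_0\geq\frac14$ and $w\leq1$.

\emph{Step 3: Decay.} Let $g_t:=P_tf-\int f\dd\bpi$, and put
\[
H(t):=\int(C_1+w)\,g_t^2\dd\bpi,\qquad\eta:=4\|f\|_\infty^2\,\bpi(|x|\geq R_*/2).
\]
Then $H$ is continuous and $C_1\|g_t\|^2\leq H(t)\leq2C_1\|g_t\|^2$. By \eqref{E1}, \eqref{E3} and Step 2, for all $u\leq t$,
\[
H(t)-H(u)\leq\int_u^t\big(\cB(w,g_r^2)-C_1Q(g_r)\big)\dd r\leq\int_u^t\Big(\eta-\frac{H(r)}{8C_1}\Big)\dd r.
\]
Thus $H(t)\leq e^{-t/(8C_1)}H(0)+8C_1\eta$, which proves the claim.
\end{proof}

\subsection{Convergence implies the tube condition}

Here we start from the hypothesis that, for some $t>0$ and $b\geq0$,
\begin{equation}\label{mix}
\Cov(h,P_th)\leq\tfrac12\Var(h)+b\,\|h\|_\infty^2\quad\text{for all bounded }h.
\end{equation}
This holds with $b=0$ if $t>\trel$. It holds with $b=V(t)$ for every $t$.

\begin{lemma}[Mass of balls and tubes]\label{cheeger}
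Assume \eqref{mix} and let $s\geq1$. For every $p\in\RR^d$,
\begin{equation}\label{ball}
\bpi(B(p,s))\,\big(1-\bpi(B(p,2s))\big)\leq Cts^{d-1}U_s(\{p\})+Cb.
\end{equation}
Under the hypothesis of Lemma \ref{outward}, every arc $\Gamma\subset A_R$ with $16\leq R\leq R_*$ satisfies
\begin{equation}\label{tube}
\bpi(\Gamma^s)\,\big(1-\bpi(\Gamma^{4s})\big)\leq Cts^{d-1}\big(U_1(\Gamma)+R^{-n}\big)+Cb.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: A bound for test functions.} Let $\Gamma$ be a point or an arc as in the statement. Let $h\in\cC_c^1$ be supported in $\Gamma^{4s}$, with $0\leq h\leq C$ and $|\nabla h|\leq C/s$. We use \eqref{K3} for $|z|\leq2s$, \eqref{large} for $|z|>2s$, and \eqref{K1}. This gives
\begin{align*}
\int\frac{D_h^s(x,z)^2}{m(z)}\dd z+\big|(\dv K_s)*h(x)\big|&\leq Cs^{-\alpha}\one_{\Gamma^{6s}}(x)+C\int_{\Gamma^{4s}}\frac{\dd y}{(s+|x-y|)^{n+1}}\\
&\leq\frac{Cs^{d-1}}{(s+\dist(x,\Gamma))^n}.
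\end{align*}
For the last step, note that $\Gamma^{4s}\cap B(x,r)$ has volume at most $Cs^{d-1}r$ for $r\geq s$. For arcs this holds because, by Lemma \ref{outward}, $\Gamma\cap B(x,5r)$ lies in a subarc of length at most $Cr$.

By \eqref{E1} we have $\int_0^tQ(P_rh)\dd r\leq\Var(h)$. Hence \eqref{mix}, \eqref{E2}, \eqref{split} and the Cauchy--Schwarz inequality yield
\begin{align*}
\tfrac12\Var(h)-Cb&\leq\int h\,(h-P_th)\dd\bpi=-\int_0^t\cB(h,P_rh)\dd r\\
&\leq Ct\int|J_s\cdot\nabla h|\dd x+Cts^{d-1}U_s(\Gamma)+\big(Cts^{d-1}U_s(\Gamma)\Var(h)\big)^{1/2}.
\end{align*}
Absorbing the last term, we arrive at
\begin{equation}\label{var}
\Var(h)\leq Ct\int|J_s\cdot\nabla h|\dd x+Cts^{d-1}U_s(\Gamma)+Cb.
\end{equation}

\emph{Step 2: Balls.} By \eqref{K1}, $|J_s|\leq CU_s(\{p\})$ on $B(p,4s)$. So \eqref{var} with $h=\chi((\cdot-p)/s)$ gives \eqref{ball}.

\emph{Step 3: Tubes.} Parametrise $\Gamma$ as in Lemma \ref{outward}, and put
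\[
h_\sigma(x):=\chi\Big(\frac{x-\gamma(\sigma)}{2s}\Big),\qquad h:=h_0+\frac1s\int_0^Th_\sigma\dd\sigma.
\]
The curve spends time at most $Cs$ in any ball of radius $4s$, so $h$ is admissible in Step 1. If $|x-\gamma(\sigma_0)|\leq s$, then $h_\sigma(x)=1$ for all $\sigma\in[0,T]$ with $|\sigma-\sigma_0|\leq cs$. Distinguishing the cases $\sigma_0\leq cs$ and $\sigma_0>cs$, we see that $h\geq c$ on $\Gamma^s$. Thus the left-hand side of \eqref{tube} is at most $C\Var(h)$.

Since $\partial_\sigma h_\sigma=-R^nJ(\gamma(\sigma))\cdot\nabla h_\sigma$, we have
\begin{equation}\label{flux}
J_s\cdot\nabla h=J_s\cdot\nabla h_0+\frac{h_0-h_T}{sR^n}+\frac1s\int_0^T\big(J_s-J(\gamma(\sigma))\big)\cdot\nabla h_\sigma\dd\sigma.
\end{equation}
The first two terms have $L^1(\dd x)$-norms at most $Cs^{d-1}U_1(\Gamma)$ and $Cs^{d-1}R^{-n}$. For the third we use
\[
|K_s(x-y)-K_1(p-y)|\leq Cs\,(1+|p-y|)^{-n-1}\quad\text{for }|x-p|\leq4s.
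\]
If $|p-y|\geq8s$, this follows from $K_1(p-y)=K_s(p-y)$ and the gradient bound in \eqref{K1}. Otherwise both terms on the left are at most $C(1+|p-y|)^{-n}$, and $1+|p-y|\leq9s$. By \eqref{line}, the third term in \eqref{flux} therefore has $L^1(\dd x)$-norm at most
\[
Cs^{d-1}\int\!\int_0^T(1+|\gamma(\sigma)-y|)^{-n-1}\dd\sigma\,\bpi(\dd y)\leq Cs^{d-1}U_1(\Gamma).
\]
Now \eqref{tube} follows from \eqref{var}.
\end{proof}

\begin{proposition}[Necessity]\label{nec}
There is $\delta_0>0$ with the following property. Let $\ell\geq1$, $R_*\in[16\ell,\infty]$ and $\bpi(B(0,\ell))\geq\frac12$. If \eqref{mix} holds and
\[
t\ell^{-\alpha}+b\,(R_*/\ell)^n\leq\delta_0\qquad(\text{with }0\cdot\infty:=0),
\]
then $\T(\ell,\eps_0,R_*)$ holds.
\end{proposition}
\begin{proof}
Rescale to $\ell=1$. Inequality \eqref{ball} with $p=0$ and $s=1$ gives $\bpi(|x|\geq2)\leq C\delta_0$, which is (a) for small $\delta_0$.

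Let $16\leq16s\leq R\leq R_*$, and let $\Gamma\subset A_R$ be a point. Since $\Gamma^{4s}$ does not meet $B(0,1)$, the second factor on the left of \eqref{ball} is at least $\frac12$. Taking the supremum over $s$ and using \eqref{dyadic}, we find
\begin{equation}\label{boot}
M_R(\Gamma)\leq C\delta_0\,(1+M_R(\Gamma)).
\end{equation}
As $M_R(\Gamma)$ is finite, this gives $M_R(\Gamma)\leq\eps_0$ for small $\delta_0$. The hypothesis of Lemma \ref{outward} is now verified, so \eqref{tube} is available. It yields \eqref{boot} for every arc in $A_R$, and (b) follows in the same way.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm-arc}]
Translating the target translates the process and leaves $\trel$ unchanged. So Proposition \ref{suff} with $R_*=\infty$, together with the density of bounded functions in $L^2(\bpi)$, gives $\trel\leq C\larc^\alpha$.

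Conversely, let $t>\trel$, and rescale by $\ell:=1\vee(Nt)^{1/\alpha}$ with a large constant $N$. Then \eqref{mix} holds with $b=0$ at a time not exceeding $1/N$. Since $U_s\leq s^{-n}$, inequality \eqref{ball} gives
\begin{equation}\label{conc}
\bpi(B(p,s))\,\big(1-\bpi(B(p,2s))\big)\leq C/N\quad\text{for all $p$ and all }s\geq1.
\end{equation}
We claim that some ball of radius $2$ has mass at least $\frac12$. If not, there is $r\geq2$ such that all balls of radius $r$ have mass less than $\frac12$, while some ball of radius $2r$ has mass at least $\frac12$. Cover the latter by $C$ balls of radius $s=r/2$. One of them has mass at least $c$, and for large $N$ it violates \eqref{conc}.

In the original units, a translate of the target thus satisfies $\bpi(B(0,2\ell))\geq\frac12$. If also $N\geq1/\delta_0$, Proposition \ref{nec} gives $\T(2\ell,\eps_0,\infty)$ for this translate. Hence $\larc^\alpha\leq C(1\vee t)$.
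\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ray}]
We begin with a covering estimate. Suppose that $\bpi(S(\theta,R,\ell))\leq\delta\ell^{d-1}R^{-n}$ for all $\theta$ and all $R>0$. Then
\begin{equation}\label{cover}
\bpi(S(\theta,R,s))\leq C\delta s^{d-1}R^{-n}\quad\text{for }s\geq\ell,\qquad\bpi(|x|\geq r)\leq C\delta r^{-\alpha}\quad\text{for }r\geq\ell.
\end{equation}
Indeed, every $y\in S(\theta,R,s)$ satisfies $|y-|y|\theta|\leq2s$. So the directions of the points of $S(\theta,R,s)\cap A_r$ lie in a spherical cap of radius $2s/r$. This cap is covered by $C(s/\ell)^{d-1}$ caps of radius $\ell/(2r)$, and so the set is covered by as many tubes $S(\theta_i,r,\ell)$. Summing over $r=2^jR$ gives the first bound. The second follows from $A_r\subset S(\theta,r,2r)$.

By \eqref{cover}, condition \eqref{qual} implies $\lray<\infty$. The converse also follows from \eqref{cover}, since $S(\theta,R,1)\subset a+S(\theta,R/2,\ell+|a|)$ for $R\geq2|a|$. In view of Theorem \ref{thm-arc}, it remains to show that $\lray\asymp\larc$.

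Assume \eqref{ray}, without loss of generality with $a=0$, and rescale by $N\ell$. By \eqref{cover},
\[
\bpi(|x|\geq2)\leq CN^{-\alpha},\qquad\bpi(S(\theta,R,s))\leq CN^{-\alpha}s^{d-1}R^{-n}\quad\text{for }s\geq1.
\]
For $p\in A_R$ and $s\leq R/16$ we have $B(p,s)\subset S(p/|p|,R/2,s)$. So Lemma \ref{bending} applies if $N$ is a large constant. Let $\Gamma=\gamma([0,T])\subset A_R$ be an arc, $R\geq16$, and let $\theta:=\gamma(0)/|\gamma(0)|$. Let $\Gamma_0$ be the longest initial subarc on which $|\gamma-|\gamma|\theta|\leq3C_0$. Then $\Gamma_0^s\subset S(\theta,R/2,s+3C_0)$ for $1\leq s\leq R/16$, whence $M_R(\Gamma_0)\leq CN^{-\alpha}\leq\eps_0$ for large $N$. Lemma \ref{bending} now gives $|\gamma-|\gamma|\theta|\leq2C_0$ on $\Gamma_0$, so $\Gamma_0=\Gamma$ by continuity. Thus $\T(1,\eps_0,\infty)$ holds. In the original units, $\larc\leq N\ell$.

Conversely, assume $\T(\ell,\eps_0,\infty)$ and rescale by $\ell$. We claim that
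\[
\bpi(S(\theta,r,s)\cap A_r)\leq Cs^{d-1}r^{-n}\quad\text{for all $\theta$, $r>0$ and }s\geq1.
\]
If $r<16(2s+2C_0)$, this follows from the tail bound in Lemma \ref{bending}. Otherwise let $\Gamma$ be the arc that starts at $r\theta$ and crosses $A_r$. By Lemma \ref{bending} the set in question lies in $\Gamma^{2s+2C_0}$, and (b) gives the claim. Summing over $r=2^jR$ yields $\bpi(S(\theta,R,s))\leq C_2s^{d-1}R^{-n}$ with a constant $C_2\geq1$. For $s=C_2^{1/\alpha}$ this is \eqref{ray}. In the original units, $\lray\leq C_2^{1/\alpha}\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-tv}]
We use the following part of \cite[Prop. 2.1]{RR}. Suppose that an irreducible aperiodic Markov chain with invariant law $\bpi$ converges geometrically in total variation when started from the normalised restriction of $\bpi$ to a small set of positive measure. Then \eqref{tv} holds at integer times, for some $\lambda>0$ and $W\in L^1(\bpi)$.

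Let $\larc<\infty$, so that $\trel<\infty$. Consider the chain $(X_k)_{k\geq0}$ on the absorbing set of starting points from which there is no explosion. With positive probability $L$ has a jump of length greater than one before time $1$. The position after the first such jump has a conditional density, and by invariance of $\bpi$ absolutely continuous laws stay absolutely continuous. So for every $x$ there is a bounded $g\geq0$ with $\int g\dd\bpi>0$ and $\PP^x(X_1\in\cdot)\geq g\bpi$. Consequently,
\[
\PP^x(X_{k+1}\in F)\geq\int g\,P_k\one_F\dd\bpi\to\bpi(F)\int g\dd\bpi,
\]
and the chain is $\bpi$-irreducible and aperiodic. By the Cauchy--Schwarz inequality it converges geometrically from every initial law with bounded $\bpi$-density. The quoted result gives \eqref{tv} at integer times. This suffices, since the distance to $\bpi$ is non-increasing in $t$.

Conversely, \eqref{tv} implies $V(t)\leq2\beta(t)=O(e^{-\lambda t})$. Apply Proposition \ref{nec} with $t=(n+1)\lambda^{-1}\log R$, $b=V(t)$, $\ell^\alpha=2t/\delta_0$ and $R_*=R$. Its hypotheses hold for all large $R$.
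\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-poly}]
In this proof the constants may depend on the target.

1. Every set $\Gamma^s$ occurring in (b) lies in $\{|x|\geq R/2\}$, so it has mass at most $CR^{-\rho}$. The right-hand side of (b) is at least $\eps_0\ell^nR^{-n}$. If $\rho\geq n$, then $\T(\ell,\eps_0,\infty)$ thus holds for large $\ell$, and $\trel<\infty$.

If $\rho<n$, then $\T(\ell,\eps_0,R_*)$ holds for large $\ell$ with $R_*^{n-\rho}=c\ell^n$, and $\bpi(|x|\geq R_*/2)\leq C\ell^{-\alpha\kappa}$. Apply Proposition \ref{suff} to $P_tf$ with $\ell^\alpha=t/N$, where $N$ is so large that the factor in front of the variance is at most $2^{-\kappa-1}$. We obtain
\[
(2t)^\kappa V(2t)\leq\tfrac12\,t^\kappa V(t)+C\quad\text{for all large }t.
\]
Since $V\leq1$, iteration shows that $t^\kappa V(t)$ is bounded.

2. For large $t$ put $\ell^\alpha:=2t/\delta_0$ and $R_*^{n-\rho}:=N\ell^n$. Suppose that $\T(\ell,\eps_0,R_*)$ holds. By the reflection symmetries of $\pi$, the field $J_\ell$ is tangent to the first coordinate axis. By Lemma \ref{outward} it does not vanish on the segment $\Gamma$ from $R_*e_1$ to $2R_*e_1$. So $\Gamma$ is an $\ell$-arc, and
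\[
cR_*^{-\rho}\leq\bpi(\Gamma^\ell)\leq\ell^nR_*^{-n}=R_*^{-\rho}/N.
\]
This is false if $N$ is a large constant. Hence $\T(\ell,\eps_0,R_*)$ fails, and Proposition \ref{nec} with $b=V(t)$ forces
\[
V(t)\geq\frac{\delta_0}2\Big(\frac\ell{R_*}\Big)^n=\frac{\delta_0}{2N}\,R_*^{-\rho}\geq ct^{-\kappa}.
\]
Together with part 1 and $\beta\geq V/2$, this completes the proof.
\end{proof}

\section{Conclusion and outlook}\label{outlook}

Under the assumptions of Section \ref{assumptions}, the relaxation time of LLMC on $\RR^d$ is determined by the mass that the target puts on tubes. Barrier heights and bounds on the derivatives of the density do not enter. Heavy-tailed jumps alone do not guarantee exponential convergence when $d\geq2$. The noise must also send enough mass in each direction in which the target has its tail, and isotropic noise fails to do so for Student products with $\rho<d-1+\alpha$.

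Several questions remain open. We assumed $\pi\in\cC^2$ to construct the process, so the discontinuous densities treated on the half-line in \cite{O,BL} are not covered. The necessary and the sufficient conditions for total variation differ by a logarithm. We have not tracked how the constants depend on $d$, and we have not considered the cost of evaluating the drift or of discretising \eqref{sde}. Finally, condition \eqref{intro} also makes sense for anisotropic Lévy measures. A corresponding theorem would show how to adapt the noise to a target whose tail concentrates in a few directions.

\end{document}
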